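# Leave-one-out estimation for variance-gamma laws in all shapes and dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the rate and limit law of the maximum leave-one-out likelihood estimator for skew variance-gamma laws, at every shape and in every fixed dimension. Location is unrestricted, and shape, skew and scatter are estimated jointly with it over a compact convex set. Uniformly on that set, every moment of the location error has the minimax order of the problem in which the other parameters are known. Along every parameter sequence with a limit in the relative interior, the normalized estimator converges in law and with all moments. The location limit is the maximizer of a Poisson field with one point deleted, the maximizer of a drifted fractional Brownian motion, or a normal vector. The limit is normal, and the estimator is efficient, when the limiting shape is at least $3/4$ on the line or at least one in higher dimensions. The Brownian limit obtained by Schubr is the symmetric univariate case with known scale and known shape $1/2$.

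## Contents

1. Introduction
2. A uniform rate for the joint leave-one-out estimator
3. Limit laws at fixed and moving shapes

# 1 Introduction

A variance-gamma density on $\mathbb R^d$ is infinite at its centre when the shape $\nu$ is at most $d/2$. The likelihood is then infinite at every observation. Podgórski and Wallin [2] proposed dropping the observation nearest to the trial centre, and obtained a nonsharp rate for univariate power poles. Nitithumbundit and Chan [3, 4] extended the criterion to the multivariate skew model. They asked for its exact rate and limit law, including the joint law with the other parameters. Schubr [1, Theorem 2.1] answered the question for $d=1$ and $\nu=1/2$, with zero skew and with only location unknown. We know of no other limit theorem for this estimator at a pole.

Here we treat the whole family, with all parameters estimated. For a fixed true parameter, the location results are as follows.

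| Dimension | Shape | Order of the error | Limit |
|---|---|---|---|
| $d\ge1$ | $\nu<\min(1,d/2)$ | $n^{-1/(2\nu)}$ | Poisson argmax |
| $d=1$ | $\nu=1/2$ | $(\log n)/n$ | Brownian argmax |
| $d=1$ | $1/2<\nu<3/4$ | $n^{-1/(4\nu-1)}$ | fractional Brownian argmax |
| $d=1$ | $\nu=3/4$ | $(n\log n)^{-1/2}$ | normal, efficient |
| $d=2$ | $\nu=1$ | $(n\log\log n)^{-1/2}$ | normal, efficient |
| $d\ge3$ | $\nu=1$ | $(n\log n)^{-1/2}$ | normal, efficient |
| $d\ge1$ | all larger shapes | $n^{-1/2}$ | normal, efficient |

Section 2 proves a single risk bound of minimax order, valid uniformly across the boundaries between these rows. Section 3 gives the joint limit laws and allows the shape to approach any boundary at any speed.

The results concern the global maximizer, with shape, skew and scatter confined to a compact convex set. In the first three rows we claim the optimal order only. Indeed, [1, Theorem 5.1] shows that averaging the likelihood gives a smaller constant at $d=1$, $\nu=1/2$.

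# 2 A uniform rate for the joint leave-one-out estimator

One radial integral measures the cost of shifting the density at every shape. Its inverse at $1/n$ is the minimax order for location, and the joint maximizer attains it without tuning. The proof caps the density on a ball containing about one observation. The poles that survive deletion are then controlled by close pairs of observations.

## 2.1 Estimator and results

Fix $d\ge1$. Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of

$$X=\theta+\gamma G+\sqrt G\,S^{1/2}N,$$

where $G\sim\mathrm{Gamma}(\nu,1)$ and $N\sim N(0,I_d)$ are independent. The parameter $\eta=(\nu,\gamma,S)$ lies in a compact convex set $\mathcal E$ on which $\nu>0$ and $S$ is positive definite. Derivatives in $\eta$ are taken within the affine hull of $\mathcal E$. Thus some coordinates may be known, and $\mathcal E$ may be a single point.

Put

$$T=(S/2)^{1/2},\quad |x|_\eta=|T^{-1}x|,\quad \beta=S^{-1}\gamma,\quad \zeta=(1+|T\beta|^2)^{1/2},\quad \alpha=d-2\nu .$$

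The density of $X-\theta$ is $f_\eta(x)=(\det T)^{-1}e^{\beta\cdot x}b_\eta(|x|_\eta)$, where

$$b_\eta(r)=\frac{1}{(4\pi)^{d/2}\Gamma(\nu)}\int_0^\infty s^{-\alpha/2-1}e^{-\zeta^2s-r^2/(4s)}\,ds=\frac{2(2\zeta/r)^{\alpha/2}K_{\alpha/2}(\zeta r)}{(4\pi)^{d/2}\Gamma(\nu)}. \tag{1}$$

Let $j=j(t,\eta)$ minimize $|X_i-t|_\eta$ over $i$, and set

$$Q_n(t,\eta)=\sum_{i\ne j}\log f_\eta(X_i-t).$$

At a tie take the largest of the possible values, so that $Q_n$ is upper semicontinuous. Apart from this convention and a change of parameters, it is the criterion of [3]. Let $(\widehat\theta_n,\widehat\eta_n)$ be any measurable maximizer over $\mathbb R^d\times\mathcal E$. The maximum is attained, by Section 2.4.

With $\omega_d$ the volume of the unit ball, define

$$q_\eta(r)=\omega_d\,r^{d+2}\frac{b_\eta'(r)^2}{b_\eta(r)},\qquad \psi_\eta(r)=\int_0^\infty\min\{1,r^2/s^2\}\,q_\eta(s)\,\frac{ds}{s}. \tag{2}$$

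The function $\psi_\eta$ is bounded, continuous and strictly increasing from zero. For $n\ge n_0(\mathcal E)$, let $\delta_n(\eta)\in(0,1)$ be the solution of

$$n\,\psi_\eta(\delta_n(\eta))=1 .$$

**Theorem 2.1.** *For each $p>0$ there are constants $0<c_p,C_p<\infty$, depending only on $p$, $d$ and $\mathcal E$, such that for all $n\ge n_0$ and $\eta\in\mathcal E$,*

$$\sup_{\theta}\mathbb E_{\theta,\eta}\left(\frac{|\widehat\theta_n-\theta|}{\delta_n(\eta)}+\sqrt n\,|\widehat\eta_n-\eta|\right)^p\le C_p,\qquad \inf_{\widetilde\theta}\sup_\theta\mathbb E_{\theta,\eta}|\widetilde\theta-\theta|^p\ge c_p\,\delta_n(\eta)^p .$$

*The infimum is over all estimators, including those that know $\eta$.*

Podgórski and Wallin [2] consider a general class of known univariate densities with power poles. For a pole $|x|^{2\nu-1}$, their theorem gives error $o_{\Pr}(n^{-c})$ for each $c<1/(2\nu)$. Theorem 2.1 reaches the endpoint for variance-gamma laws, as proposed in [3]. For $d\ge2$ and a fixed known symmetric law, the minimax orders appear in [1, Theorem 3.1], where other estimators attain them.

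The inverse Hellinger modulus is a classical benchmark [9]; see [10, 11] for recent work on attaining it. Our use of Hellinger bounds follows Ibragimov and Khas'minskii [5]. We take from [1] the plan of a coarse localization followed by comparison with a capped likelihood. There the cap is so small that close pairs can be excluded. Here they remain in the criterion, and we bound their effect in every moment.

## 2.2 Radial estimates

Translate so that $\theta=0$, and call the true nuisance parameter $\eta_*$. Symbols without a parameter subscript refer to $\eta_*$. Constants are uniform over $\mathcal E$, and $L=\log n$. Standard Bessel formulas are taken from [12]. Define

$$\epsilon(r)=-\frac{rb'(r)}{b(r)},\qquad g(r)=\max\{\epsilon(r)/r,\zeta\},\qquad \bar\epsilon(r)=rg(r),\qquad m(r)=r^db(r),$$

so that $q=\omega_d\epsilon^2m$.

The integrand in (1) is log-concave in $(\log r,\log s)$. By Prékopa's theorem, $\log b$ is concave in $\log r$. As a Laplace transform, $b$ is also log-convex in $r^2$. These two facts say that $0\le r\epsilon'\le2\epsilon$.

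Next, $\epsilon(r)/r=\zeta K_{\alpha/2+1}(\zeta r)/K_{\alpha/2}(\zeta r)$. For $\alpha\le-1$ this is at most $\zeta$, because $K_\mu$ increases with $|\mu|$. For $\alpha>-1$ it decreases in $r$, because $b$ is proportional to $\int_1^\infty e^{-\zeta rs}(s^2-1)^{(\alpha-1)/2}ds$ and hence log-convex. Therefore

$$0\le r\epsilon'\le2\epsilon,\qquad g\text{ is nonincreasing},\qquad \bar\epsilon\text{ is nondecreasing},\qquad 1\le g(r)\le C(1+1/r). \tag{3}$$

Since $b(r)=r^{-\alpha_++o(1)}$ at zero, $\epsilon(r)$ decreases to $\alpha_+=\max(\alpha,0)$ as $r\downarrow0$. Dini's theorem makes the convergence uniform on $\mathcal E$. The same reasoning applies to $-b'(r)/r$, which has the form (1) with $\alpha+2$ in place of $\alpha$. Thus, uniformly as $r\to0$,

$$\epsilon(r)\to\alpha_+,\qquad \frac{rm'(r)}{m(r)}\to\min(2\nu,d),\qquad \frac{rq'(r)}{q(r)}\to\kappa:=\begin{cases}2\nu,&\nu\le d/2,\\ \min(4\nu-d,\,d+4),&\nu\ge d/2.\end{cases} \tag{4}$$

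On bounded ranges, multiplying the argument by a constant changes each of $b,|b'|,g,m,q,\psi$ by a bounded factor. We use this to pass between the uniformly equivalent norms $|\cdot|$ and $|\cdot|_\eta$.

The ratio $\psi(r)/r^2$ is nonincreasing, and $\psi(r)\ge\int_{r/2}^rq(s)\,ds/s\ge cq(r)$ for bounded $r$. There is an $a\in(0,1)$ such that, for $r\le s$ in a bounded range,

$$r^2+\bar\epsilon(r)^2m(r)\le C\psi(r),\qquad \max\left\{\frac{m(r)}{m(s)},\frac{q(r)}{q(s)},\frac{\psi(r)}{\psi(s)}\right\}\le C(r/s)^a. \tag{5}$$

The bounds for $m$ and $q$ follow from (4). For $\psi$, write $\psi(r)=\int\min(1,y^{-2})q(ry)\,dy/y$. The bound for $q$ handles $y\le1/s$. The rest is at most $Cs^2(r/s)^a$, because $q(x)\le Cx^a$ for all $x>0$. In particular $\delta=\delta_n(\eta_*)$ satisfies $cn^{-1/a}\le\delta\le Cn^{-1/2}$.

The large-argument Bessel expansion gives, for $|x|\ge2$,

$$\log f_\eta(x)=-\Theta_\eta(x)+O(\log|x|),\qquad \Theta_\eta(x)=\zeta_\eta|x|_\eta-\beta_\eta\cdot x\ge c|x|. \tag{6}$$

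So the tails are uniformly exponential and $f(x)\le C\{1+b(|x|)\}$. Since $b$ decreases, (5) yields, for bounded $r$,

$$c\,m(r)\le\Pr(|X|\le r),\qquad \sup_t\Pr(|X-t|\le r)\le C\,m(r)\le Cr^a. \tag{7}$$

Let $w(r)=1+r+|\log r|$. By (6) and (7), each moment of $w(|X-t|)$ is bounded uniformly for $|t|\le1$. We also have

$$|\log b_\eta(r)|+|\partial_\eta\log b_\eta(r)|+\big|\partial_\eta\log|b_\eta'(r)|\big|\le Cw(r),\qquad |\partial_\eta^k\log f_\eta(x)|\le Cw(|x|)^k\quad(k=1,2,3). \tag{8}$$

The bound on $\log b$ comes from integrating (3). For the derivatives, normalize the integrand in (1) to a probability density in $s$, and put $Y=\zeta^2s+r^2/(4s)$. Then

$$\mathbb Ee^{yY}=(1-y)^{\alpha/2}\,b((1-y)r)/b(r),$$

which is bounded at $y=1/(2+2r)$ by (3). Hence $\mathbb EY^k\le C_k(1+r)^k$. Moreover $|\log s|\le Y+2|\log r|+2$. Parameter derivatives of the log integrand, with $r$ either fixed or equal to $|x|_\eta$, are bounded by $C(1+Y+|\log s|)$. Differentiation under the integral proves (8). For $b'$, use $\alpha+2$ as before.

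## 2.3 The cost of a shift

Put $D_s(r)=\int_r^{r+s}g$. This is nonincreasing in $r$, concave in $s$ and at least $s$. By (3), $D_s(cr)\le D_s(r)/c$ for $c<1$. Consequently

$$|\log f(x-t)-\log f(x)|\le C\{D_{|t|}(|x|)+D_{|t|}(|x-t|)\}. \tag{9}$$

We claim that, for $|t|\le1$ and bounded $s$,

$$\mathbb E\,D_s(|X-t|)^2\le C\psi(s). \tag{10}$$

The region $|x|>2$ contributes $O(s^2)$. On its complement $f(x)\le Cb(|x|)$. With $F_s=D_s^2b$, monotonicity of both factors gives

$$D_s(|x-t|)^2\,b(|x|)\le F_s(|x-t|)+F_s(|x|). \tag{11}$$

It remains to bound $\int_0^3D_s(r)^2m(r)\,dr/r$. For $r\ge s$, use $D_s\le sg$ and $g^2m\le C(q/r^2+m)$ to get $C\psi(s)$. For smaller radii, use $D_s(r)\le\bar\epsilon(r+s)\log(1+s/r)$ and (5). For any fixed $M$ these give

$$s^dF_s(sr)\le C_M\,\bar\epsilon(s)^2m(s)\,r^{a-d}\log^2(1+1/r)\qquad(0<r\le M). \tag{12}$$

The right side is integrable over the unit ball of $\mathbb R^d$, and (5) completes the proof of (10).

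Write $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. For all $t$ and all $\eta\in\mathcal E$,

$$H^2(f(\cdot-t),f)\le C\psi(|t|),\qquad H^2(f_\eta(\cdot-t),f)\ge c\{\psi(|t|)+|\eta-\eta_*|^2\}. \tag{13}$$

The upper bound follows from (9), (10) and $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$.

For the lower bound we first show that

$$H(f_\eta(\cdot-t),f)\ge c\min\{1,|t|+|\eta-\eta_*|\}. \tag{14}$$

The characteristic function of $f_\eta(\cdot-t)$ is $\exp\{it\cdot y-\nu\log P(y)\}$, where $P(y)=1-i\gamma\cdot y+y^{\mathsf T}Sy/2$. Its growth in $y$ identifies $t$, then $\nu$, then $P$. Also, two characteristic functions differ by at most $2H$.

Suppose that the ratio of the two sides of (14), without $c$, tends to zero along a sequence. Tightness bounds $t$. Along a subsequence the two parameters then have a common limit, and their normalized difference tends to a unit vector $(\dot t,\dot\nu,\dot\gamma,\dot S)$. This vector satisfies

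$$i\dot t\cdot y-\dot\nu\log P(y)-\nu\dot P(y)/P(y)=0\quad\text{for all }y .$$

The three terms have linear, logarithmic and bounded growth. Each must vanish, which is a contradiction. This proves (14).

Now take $\eta=\eta_*$, use coordinates with $T=I_d$, and let $s=|t|\le1/2$. On the cone $\{s\le|x|\le1,\ x\cdot t\le-s|x|/2\}$ we have $|x|+s/2\le|x-t|\le2|x|$. There

$$\sqrt{b(|x|)}-\sqrt{b(|x-t|)}\ge cs\,|b'(|x|)|/\sqrt{b(|x|)} .$$

Restoring the factor $e^{\beta\cdot x}$ costs a bounded factor and $O(s)$ in $L^2$. Thus $s^2\int_s^1q(r)r^{-3}dr\le C(H^2+s^2)$. By (5), $\psi(s)\le Cs^2\{1+\int_s^1q(r)r^{-3}dr\}$. Hence (14) gives $\psi(|t|)\le CH^2(f(\cdot-t),f)$. For larger shifts this follows from (14) and the boundedness of $\psi$.

Finally, (8) and convexity of $\mathcal E$ give $H(f_\eta,f)\le C|\eta-\eta_*|$. The triangle inequality and (14) then show that $H(f(\cdot-t),f)\le CH(f_\eta(\cdot-t),f)$. This proves (13).

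## 2.4 Coarse localization

The function $\Theta_\eta$ is Lipschitz and positively homogeneous. By (6), if $|t|\ge C(1+\max_i|X_i|)$ with $C$ large, every term $\log f_\eta(X_i-t)$ is smaller than every term $\log f_\eta(X_k-t/2)$. Hence the maximum is attained, and

$$|\widehat\theta_n|\le C\big(1+\max_i|X_i|\big). \tag{15}$$

Introduce the local parameter $z=(u,h)$ through

$$t=\delta Tu,\qquad \eta=\eta_*+h/\sqrt n,\qquad v(z)=n\psi(\delta|u|)+|h|^2 .$$

Write $\widehat z$ for the maximizer and $\Lambda_n(z)$ for the full log likelihood ratio against $z=0$. We show that for each $A>0$ there is a $B$ such that, for large $n$,

$$\Pr\{v(\widehat z)>BL\}\le Cn^{-A}. \tag{16}$$

Choose $A_1\ge1/a$ large. By (6) and (7), outside an event of probability $Cn^{-A}$, all observations satisfy $n^{-A_1}\le|X_i|\le A_1L$ and all pairwise distances exceed $n^{-A_1}$. Take a deterministic net of mesh $n^{-A_1-3}$ in $\{|t|\le C(1+A_1L)\}\times\mathcal E$. It has polynomially many points.

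The observations retained at the maximizer are at distance at least $cn^{-A_1}$ from $\widehat\theta_n$. By (3) and (8), moving to a nearest net point changes the sum of their log densities by at most one. The omitted term at that net point is at least $-CL$. The term omitted at the true parameter is at most $CL$. So this net point has $\Lambda_n\ge-C_1L$, where $C_1$ does not depend on $B$.

At any deterministic point, (13) gives

$$\mathbb Ee^{\Lambda_n(z)/2}=(1-H^2/2)^n\le e^{-cv(z)} .$$

Markov's inequality and a union bound exclude all net points with $v$ above a large multiple of $L$, except with probability $n^{-A}$. Since $\psi(r+s)\le4\psi(r)+4\psi(s)$ and $n\psi(n^{-A_1-3})\le C$, (16) follows.

## 2.5 Increments of the capped criterion

Let $n$ be large and $1\le V\le2BL$. Put $\mathcal D(V)=\{z:\eta\in\mathcal E,\ v(z)\le V\}$, and define $r_V$ by $n\psi(r_V)=V$. On $\mathcal D(V)$, (5) gives $|z|\le CV^{1/a}$ and $|t|\le Cr_V=o(1)$.

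Let $\rho$ be the smallest solution of $nm(\rho)=1$. Then $cn^{-1/a}\le\rho\le Cn^{-1/d}$. Since $L|\eta-\eta_*|\to0$ on $\mathcal D(V)$, (3) and (8) imply that $g_\eta\le Cg$ on $[\rho,\infty)$. Define the capped log density and its excess by

$$\phi_z(x)=\beta_\eta\cdot(x-t)+\log b_\eta(|x-t|_\eta\vee\rho)-\log\det T_\eta,\qquad \chi_z(x)=\log f_\eta(x-t)-\phi_z(x).$$

Monotonicity of $\epsilon_\eta$, together with (5) and (7), gives

$$0\le\chi_z(x)\le C\bar\epsilon(\rho)\log_+\frac{\rho}{|x-t|_\eta},\qquad n\,\mathbb E\chi_z(X)\le C\bar\epsilon(\rho). \tag{17}$$

The centered criterion decomposes as

$$\mathcal Q_n(z):=Q_n(t,\eta)-Q_n(0,\eta_*)=\mu_n(z)+Z_n(z)+R_n(z)-R_n(0), \tag{18}$$

where

$$\mu_n(z)=n\mathbb E(\phi_z-\phi_0)(X),\qquad Z_n(z)=\sum_i(\phi_z-\phi_0)(X_i)-\mu_n(z),$$

$$R_n(z)=\sum_{i\ne j}\chi_z(X_i)-\{\phi_z(X_j)-\phi_0(0)\}.$$

Kullback–Leibler divergence is at least $H^2$. Therefore (13) and (17) give

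$$\mu_n(z)\le-cv(z)+C. \tag{19}$$

Consider two points with the same $\eta$ and with $|t-t'|=s$. Then

$$|\phi_z(x)-\phi_{z'}(x)|\le C\min\{D_s(\rho),\ D_s(|x-t|)+D_s(|x-t'|)\}.$$

By (10), the sum of these increments over the sample has variance at most $Cn\psi(s)$. Our choice of $\rho$ gives the same bound for the square of a single increment:

$$D_s(\rho)^2\le\frac{\mathbb ED_s(|X|)^2}{\Pr(|X|\le\rho)}\le Cn\psi(s).$$

At fixed $t$, the function $\phi_z(x)$ is Lipschitz in $\eta$ with constant $Cw(|x-t|)$, by (3) and (8). Apply Rosenthal's inequality to the two kinds of increment. For each $p\ge2$ it yields

$$\|Z_n(z)-Z_n(z')\|_p\le C_p\,v(z-z')^{1/2}. \tag{20}$$

For $|z-z'|\le2$ the right side is at most $C_p|z-z'|^{a/2}$. Let $d'$ be the dimension of $z$, and take $p\ge4d'/a$. Kolmogorov's chaining bound [13, Theorem 2.2.4] shows that the oscillation of $Z_n$ on a unit ball is bounded in $L^p$. It also gives stochastic equicontinuity on bounded sets. Covering $\mathcal D(V)$ by $CV^{d'/a}$ unit balls centered in it, we obtain

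$$\Big\|\sup_{\mathcal D(V)}|Z_n|\Big\|_p\le C_pV^{d'/(ap)}V^{1/2}\le C_pV^{3/4}. \tag{21}$$

## 2.6 Retained poles and the risk bound

Put $\bar r=\rho+r_V$. The height of the poles and the number of cap-sized balls in the window are linked by

$$\bar\epsilon(\bar r)^2\,(\bar r/\rho)^a\le CV. \tag{22}$$

If $r_V\le\rho$, both factors are bounded. Otherwise (5) bounds the left side by $Cn\bar\epsilon(\bar r)^2m(\bar r)\le Cn\psi(2r_V)\le CV$.

Let $t$ range over a fixed ball of radius $\rho$. Suppose that $i\ne j$ and $\chi_z(X_i)>0$. Since $X_j$ is at least as close to $t$ as $X_i$, both lie in the concentric ball of radius $C\rho$, and $|X_i-X_j|\le C|X_i-t|_\eta$. Let $N'$ be the number of observations in the larger ball and $\xi'$ their smallest pairwise distance, taken as infinite if $N'<2$. Uniformly in these $t$ and in $\eta$,

$$\sum_{i\ne j}\chi_z(X_i)\le C\bar\epsilon(\rho)\,N'\log_+(C\rho/\xi').$$

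The count $N'$ is binomial with bounded mean. By (5) and (7),

$$\Pr(\xi'\le s\rho)\le Cn^2m(\rho)m(s\rho)\le Cs^a\qquad(s\le1). \tag{23}$$

So every moment of $N'\log_+(C\rho/\xi')$ is bounded. At most $C(\bar r/\rho)^d$ balls cover the window. The supremum of the sum over $\mathcal D(V)$ therefore has $L^p$ norm at most $C_p\bar\epsilon(\rho)(\bar r/\rho)^{d/p}$.

For the omitted term, put $\xi=\min_i|X_i|$. Then $|X_j-t|\le C(\xi+r_V)$. Subadditivity of $D_s(\rho)$ in $s$, and (8), give

$$|\phi_z(X_j)-\phi_0(0)|\le C\bar\epsilon(\bar r)\{\xi/\rho+\log(\bar r/\rho)\}+CL\sqrt{V/n}. \tag{24}$$

Every moment of $\xi/\rho$ is bounded. Indeed, (5) and (7) give $\Pr(\xi>s\rho)\le e^{-cs^a}$ for $1\le s\le1/\rho$, while $\mathbb E[\xi^p;\xi>1]\le\Pr(|X|>1)^{n-1}\mathbb E|X|^p\le C_pe^{-cn}$. Combining these bounds with (22), for $p\ge4d/a$,

$$\Big\|\sup_{\mathcal D(V)}|R_n|\Big\|_p\le C_p\big\{\bar\epsilon(\bar r)^{1/2}V^{1/4}+L\sqrt{V/n}\big\}. \tag{25}$$

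On the shell $V\le v(z)\le2V$ the drift is at most $-cV+C$. By (21) and (25), the random terms have every $L^p$ norm of order at most $V^{3/4}$. Apply Markov's inequality and sum over dyadic shells. For every $p'>0$,

$$\Pr\Big\{\sup_{V\le v(z)\le BL}\mathcal Q_n(z)\ge-1\Big\}\le C_{p'}V^{-p'}\qquad(V\ge1). \tag{26}$$

Since $\mathcal Q_n(\widehat z)\ge0$, this bounds $\mathbb E[|\widehat z|^p;\,v(\widehat z)\le BL]$. On the complementary event, (15) gives $|\widehat z|\le Cn^{1/a}(1+\max_i|X_i|)$. Cauchy–Schwarz and (16), with $A$ large in terms of $p$, bound that contribution. The finitely many smaller sample sizes are covered by (15). This proves the upper bound in Theorem 2.1.

For the lower bound, (5) and (13) give $nH^2(f(\cdot-t),f)\le1/4$ when $|t|$ is a sufficiently small fixed multiple of $\delta$. The two sample laws are then within $1/2$ in total variation, and the two-point testing bound finishes the proof.

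# 3 Limit laws at fixed and moving shapes

After normalization by $\delta_n$, the limit law depends on a parameter sequence only through its limit. Deletion changes the limiting criterion in the Poisson phase and disappears in the other phases. At and below the critical shape, estimating shape, skew and scatter leaves the location limit unchanged.

## 3.1 Limit fields and results

Let $\nu_c=3/4$ for $d=1$ and $\nu_c=1$ for $d\ge2$. The index $\kappa$ in (4) is below, equal to or above two according as $\nu$ is below, equal to or above $\nu_c$.

Fix $\eta_0$ in the relative interior of $\mathcal E$. A subscript zero on a model quantity denotes its value at $\eta_0$. Write $\ell=-\nabla_x\log f$ and $\dot\ell=\partial_\eta\log f$ for the scores. Let $J$ be the covariance of $\dot\ell_0$ under $f_0$. When $\nu_0>\nu_c$, let $\mathcal I$ be the covariance of $(\ell_0,\dot\ell_0)$.

For $\nu_0<\min(1,d/2)$, let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity

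$$\lambda|y|^{-\alpha_0}\,dy,\qquad \lambda=\frac{2\nu_0(1-\nu_0)}{\omega_d\,\alpha_0^2}.$$

Define

$$\mathbb L(u)=\alpha_0\lim_{M\to\infty}\sum_{y\in\Pi,\ |y|\le M}\log\frac{|y|}{|y-u|}+\alpha_0\log\frac{\operatorname{dist}(u,\Pi)}{\operatorname{dist}(0,\Pi)}. \tag{27}$$

The last term cancels the poles, so $\mathbb L$ extends continuously to $\mathbb R^d$.

For $d=1$ and $1/2\le\nu_0<3/4$ we have $\kappa_0=4\nu_0-1$. Let $\mathcal B$ be standard two-sided fractional Brownian motion with Hurst index $\kappa_0/2$, and put

$$k_u(y)=\int_{|y-u|}^{|y|}s^{2\nu_0-2}\,ds,\qquad \tau^2=\frac{\kappa_0(2-\kappa_0)}4\int_{\mathbb R}k_1(y)^2\,dy .$$

**Theorem 3.1.** *Let the true parameter be $(\theta_n,\eta_n)$, where $\theta_n$ is arbitrary and $\eta_n\in\mathcal E$ tends to a relative interior point $\eta_0$. If $\nu_0\le\nu_c$, then $J$ is nonsingular and*

$$\left(\frac{T_{\eta_n}^{-1}(\widehat\theta_n-\theta_n)}{\delta_n(\eta_n)},\ \sqrt n\,(\widehat\eta_n-\eta_n)\right)\Longrightarrow(U,U'),$$

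*where $U'\sim N(0,J^{-1})$ is independent of $U$, and $U$ is as follows.*

1. *For $\nu_0<\min(1,d/2)$, it is the almost surely unique maximizer of $\mathbb L$.*
2. *For $d=1$ and $1/2\le\nu_0<3/4$, it is the almost surely unique maximizer of $\tau\mathcal B(u)-\tau^2|u|^{\kappa_0}/2$.*
3. *For $\nu_0=\nu_c$, it is $N(0,I_d)$. In this case*
$$\sup_\theta\mathbb E_{\theta,\eta_n}|\widehat\theta_n-\theta|^2\ \sim\ \inf_{\widetilde\theta}\sup_\theta\mathbb E_{\theta,\eta_n}|\widetilde\theta-\theta|^2\ \sim\ \tfrac12\operatorname{tr}(S_0)\,\delta_n(\eta_n)^2,$$
*where $\widetilde\theta$ may use $\eta_n$.*

*If $\nu_0>\nu_c$, then $\mathcal I$ is finite and nonsingular, and*

$$\sqrt n\,(\widehat\theta_n-\theta_n,\ \widehat\eta_n-\eta_n)\Longrightarrow N(0,\mathcal I^{-1}).$$

*In every case, all fixed moments and absolute moments of positive order converge.*

Taking $d=1$ and $\mathcal E=\{(1/2,0,2\sigma^2)\}$ recovers the limit in [1, Theorem 2.1]; Section 3.8 checks the constant. At shape one, [1, Theorems 4.2 and 6.1] attain the sharp risk with a pilot and a truncated score, in specified windows for $\nu_n$. Case 3 shows that the leave-one-out maximizer itself attains it, with no restriction on how $\nu_n$ approaches the critical value.

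The Poisson limit of the undeleted likelihood goes back to Ibragimov and Khas'minskii [6] on the line, and appears in [1] for $d\ge2$. That likelihood is infinite at each Poisson point. Fractional Brownian limits for ordinary maximum likelihood at a cusp go back to Prakasa Rao [7]; see [5, 8]. Case 2 adds deletion, jointly estimated shape, and shapes that move across $1/2$.

## 3.2 Scaling of the location likelihood

From now on $\eta_*=\eta_n$. Constants may depend on the finitely many local parameters under consideration. Put $\Lambda_n(u)=\Lambda_n(u,0)$ and

$$W_u(x)=2\Big\{\sqrt{f(x-\delta Tu)/f(x)}-1\Big\}.$$

In Sections 3.2–3.4 we change variables so that $T=I_d$. This leaves $b$ and $\Lambda_n(u)$ unchanged.

By (4), locally uniformly in $s>0$,

$$q(\delta s)/q(\delta)\to s^{\kappa_0},\qquad b(\delta s)/b(\delta)\to s^{-(\alpha_0)_+}. \tag{28}$$

We deduce that

$$nq(\delta)\to\tfrac12\kappa_0(2-\kappa_0)_+,\qquad n\delta^2\to\varrho^2:=\Big(\int_0^\infty q_0(s)s^{-3}ds\Big)^{-1}. \tag{29}$$

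For the first limit, write

$$\frac1{nq(\delta)}=\int_0^\infty\min(1,s^{-2})\,\frac{q(\delta s)}{q(\delta)}\,\frac{ds}s .$$

If $\kappa_0\ge2$, this diverges by Fatou's lemma. If $\kappa_0<2$, choose $\kappa'\in(\kappa_0,2)$. The ratio is at most $Cs^a$ for $s\le1$. It is at most $Cs^{\kappa'}$ for $s\ge1$, by (4) and the boundedness of $q$. Dominated convergence applies.

For the second limit, write $1/(n\delta^2)=\int\min(\delta^{-2},s^{-2})q(s)\,ds/s$. Use dominated convergence if $\kappa_0>2$ and Fatou's lemma otherwise. At $\nu_c$, the Bessel expansions give $q_0(r)\asymp r^2$ for $d\ne2$ and $q_0(r)\asymp r^2/\log(1/r)$ for $d=2$. Thus $\varrho=0$ exactly when $\nu_0\le\nu_c$.

Fix $M>1+2|u|$. For $|y|\le M$, (9), (11) and (12) give

$$n\delta^d\,(W_u^2f)(\delta y)\le\{nq(\delta)+m(\delta)\}\,G_{M,u}(y), \tag{30}$$

where $G_{M,u}$ is integrable and does not depend on $n$. For $|x|>M\delta$, both $|W_u(x)|$ and $|\log f(x-\delta u)-\log f(x)|$ are at most $C\delta g(|x|)\le C(\delta+1/M)$. Moreover

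$$n\delta^2\,\mathbb E[g(|X|)^2;|X|>M\delta]\le Cn\delta^2\Big\{1+\int_{M\delta}^\infty q(s)s^{-3}ds\Big\}. \tag{31}$$

The right side is always bounded. If $\kappa_0<2$, its upper limit is at most $CM^{\kappa_0-2}$, by the domination used for (29).

## 3.3 The Gaussian phases

We use Le Cam's expansion. If $n\mathbb EW_u^2$ converges and $n\mathbb E[W_u^2;|W_u|>c]\to0$ for each $c>0$, then

$$\Lambda_n(u)=\sum_i\{W_u(X_i)-\mathbb EW_u\}-\tfrac n2\mathbb EW_u^2+o_{\Pr}(1). \tag{32}$$

This follows by expanding $2\log(1+W_u/2)$ and using $\mathbb EW_u=-\mathbb EW_u^2/4$, as in [14, proof of Theorem 7.2]. The Lindeberg theorem then reduces the finite-dimensional limits to those of $n\mathbb EW_uW_{u'}$.

Suppose first that $d=1$ and $1/2\le\nu_0<3/4$. Here $\epsilon(\delta)\to0$ and $\epsilon(\delta s)/\epsilon(\delta)\to s^{2\nu_0-1}$. Also $\delta^2/\epsilon(\delta)^2=2m(\delta)\delta^2/q(\delta)\to0$ by (29). Since

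$$\log\frac{f(\delta(y-u))}{f(\delta y)}=-\delta\beta u+\int_{|y-u|}^{|y|}\epsilon(\delta s)\,\frac{ds}s,$$

we obtain, for $y\notin\{0,u\}$,

$$W_u(\delta y)\to0,\qquad \sqrt{n\delta}\,(W_u\sqrt f)(\delta y)\to\tfrac12\sqrt{\kappa_0(2-\kappa_0)}\;k_u(y).$$

By (30) and (31), the second convergence holds in $L^2(\mathbb R)$. The first then gives the Lindeberg condition. Translation and scaling show that $\|k_u-k_{u'}\|_2^2=|u-u'|^{\kappa_0}\|k_1\|_2^2$. Hence the finite-dimensional limit of $\Lambda_n(u)$ is $\tau\mathcal B(u)-\tau^2|u|^{\kappa_0}/2$.

Suppose next that $\nu_0\ge\nu_c$, so that $nq(\delta)\to0$. By (5) and (30), we can let $M_n\to\infty$ so slowly that

$$M_n\delta\to0,\qquad n\mathbb E[W_u^2;|X|\le M_n\delta]\to0,\qquad n\int_0^{M_n\delta}q(s)\,\frac{ds}s\to0 .$$

By (3), the Hessian of $\log f$ has norm at most $g(|x|)/|x|$. Uniformly on $|x|>M_n\delta$, it follows that

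$$W_u(x)=\delta\,u\cdot\ell(x)+o(1)\,\delta g(|x|),\qquad W_u(x)=o(1).$$

The Lindeberg condition holds, and (31) gives

$$n\mathbb E\big(W_u-\delta\,u\cdot\ell\,\mathbf 1_{\{|X|>M_n\delta\}}\big)^2\to0. \tag{33}$$

At $\nu_0=\nu_c$ we have $n\delta^2\to0$. The region outside any fixed ball is therefore negligible in the covariance. So is the term $-\beta$ in $\ell(x)=-\beta-(b'/b)(|x|)\,x/|x|$. On a small ball the factor $e^{\beta\cdot x}$ is arbitrarily close to one. Angular integration now yields

$$n\mathbb EW_uW_{u'}=(u\cdot u')\,n\delta^2\int_{M_n\delta}^\infty q(s)s^{-3}ds+o(1)\to u\cdot u',$$

because $n\psi(\delta)=1$. The location experiment is thus locally asymptotically normal with information $I_d$.

For $\nu_0>\nu_c$, (4) bounds $|\ell|^2f$ near zero by $C|x|^{a'-d}$ for some $a'>0$. The tails are exponential. So the Fisher information is finite, and (33) gives $\sqrt n\,W_u\sqrt f\to\varrho\,(u\cdot\ell_0)\sqrt{f_0}$ in $L^2$.

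## 3.4 The Poisson phase

Let $\nu_0<\min(1,d/2)$. For bounded $u$ and large $|y|$,

$$\log\frac{|y|}{|y-u|}=\frac{u\cdot y}{|y|^2}+O(|y|^{-2}).$$

Since $2\nu_0<2$, the sum of $|y|^{-2}$ over the points of $\Pi$ with $|y|>1$ has finite mean. By symmetry, $\sum_{1<|y|\le M}y/|y|^2$ is an $L^2$-bounded martingale in $M$. Hence the series in (27) converges almost surely, locally uniformly in $u$ apart from finitely many singular terms.

By (4) and (29), $nm(\delta)\to\lambda$. Thus $n\delta^df(\delta y)\to\lambda|y|^{-\alpha_0}$, with the bound $C_M|y|^{a-d}$ on $|y|\le M$. The points $X_i/\delta$ in this ball converge in total variation to the restriction of $\Pi$. By (28), their contribution to $\Lambda_n(u)$ converges to the truncated sum in (27).

For the other observations put

$$Y(x)=\mathbf 1_{\{|x|>M\delta\}}\log\{f(x-\delta u)/f(x)\}.$$

This function is bounded, and $\limsup n\mathbb EY^2\le CM^{2\nu_0-2}$ by (31). Also $\mathbb EY=\mathbb E(e^Y-1)+O(\mathbb EY^2)$, and

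$$n\mathbb E(e^Y-1)=n\int_{|x|\le M\delta}\{f(x)-f(x-\delta u)\}\,dx\to\lambda M^{2\nu_0}\{\Phi(0)-\Phi(u/M)\}.$$

Here $\Phi(x)=\int_{|y|\le1}|y-x|^{-\alpha_0}dy$ is even. It is smooth near zero, since the part of the kernel supported near its pole contributes a constant. So the last limit is $O(M^{2\nu_0-2})$.

It follows that $\sum_iY(X_i)\to0$ in $L^2$ as $n\to\infty$ and then $M\to\infty$. Therefore $\Lambda_n(u)$ converges in finite-dimensional law to the first term of (27). The convergence is joint with the distances from $0$ and $u$ to the rescaled sample, because these are determined inside a large ball with probability close to one.

## 3.5 The nuisance expansion

Return to the original coordinates, and put $\Delta_n=n^{-1/2}\sum_i\dot\ell(X_i)$. The functions $\sqrt n\,W_u\sqrt f$ are bounded in $L^2$ by (13). When $\varrho=0$, their norms outside every fixed ball tend to zero, so they converge weakly to zero. When $\varrho>0$, they converge to $\varrho\,(T_0u\cdot\ell_0)\sqrt{f_0}$. The same limits hold along $u_n\to u$, since $n\mathbb E(W_{u_n}-W_u)^2\le C|u_n-u|^a$. Set $J_1=0$ in the first case and $J_1=\varrho\,\mathbb E_0[\dot\ell_0\ell_0^{\mathsf T}]T_0$ in the second.

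For any deterministic $(u_n,h_n)\to(u,h)$, we claim that

$$\Lambda_n(u_n,h_n)=\Lambda_n(u)+h^{\mathsf T}\Delta_n-h^{\mathsf T}J_1u-\tfrac12h^{\mathsf T}Jh+o_{\Pr}(1). \tag{34}$$

First, (5) and (13) give $\mathbb E(e^{\Lambda_n(u_n)/2}-e^{\Lambda_n(u)/2})^2\le C|u_n-u|^a$. As $\Lambda_n(u)$ is tight, $\Lambda_n(u_n)-\Lambda_n(u)\to0$ in probability.

Next expand in $\eta$ at the location $t=\delta Tu_n$. By (8), the cubic remainder is $O_{\Pr}(n^{-1/2})$. The shifted derivatives converge pointwise away from zero and have bounded moments of every order, while $f\to f_0$ in $L^1$. Hence the average second derivative tends to $-J$ in probability, and $\mathbb E|\dot\ell(X-t)-\dot\ell(X)|^2\to0$. The linear term is therefore $h^{\mathsf T}\{\Delta_n+\sqrt n\,\mathbb E\dot\ell(X-t)\}+o_{\Pr}(1)$. Since a score has mean zero under its own density,

$$\sqrt n\,\mathbb E\dot\ell(X-t)=-\frac12\int\dot\ell(x-t)\big\{\sqrt{f(x)}+\sqrt{f(x-t)}\big\}\ \sqrt n\,W_{u_n}(x)\sqrt{f(x)}\,dx .$$

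The factor before $\sqrt n$ in the integrand converges in $L^2$ to $2\dot\ell_0\sqrt{f_0}$. The right side thus tends to $-J_1u$, proving (34).

In the Gaussian phases, the joint Lindeberg theorem applies to $\Delta_n$ and the sums in (32). Their cross covariance tends to $J_1u$. They are therefore asymptotically independent when $\nu_0\le\nu_c$.

In the Poisson phase, condition on the observations in $\{|x|_{\eta_n}\le M\delta\}$. This ball has probability $O(1/n)$, so Hölder's inequality bounds the integral of $|\dot\ell|f$ over it by $O(n^{-3/4})$. Its observations contribute $o_{\Pr}(1)$ to $\Delta_n$. The other $n-O_{\Pr}(1)$ observations are conditionally independent, with score mean $O(n^{-3/4})$, covariance tending to $J$ and bounded third moments. The conditional limit of $\Delta_n$ is thus $N(0,J)$, whatever the points in the ball. This proves independence from $\Pi$.

## 3.6 Deletion and process convergence

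Put $O_n(z)=\log f_\eta(X_j-t)-\phi_0(0)$. At each deterministic $z$, almost surely,

$$\mathcal Q_n(z)=\Lambda_n(z)-O_n(z)+O_n(0). \tag{35}$$

Because $\eta_0$ is a relative interior point, any compact set of local parameters lies in $\mathcal D(V)$ for a fixed $V$ and all large $n$.

If $\alpha_0\le0$, then $\bar\epsilon(\bar r)\to0$ by (4). By (25), $R_n\to0$ in probability uniformly on compact sets. By (17) and (24), $O_n(z_n)\to0$ in probability along every bounded deterministic sequence.

If $\alpha_0>0$, then $\epsilon$ is bounded below, and (22) with $V=1$ gives $\delta\le C\rho$. If also $\nu_0\ge\nu_c$, then $m(\delta)/m(\rho)\le Cnq(\delta)\to0$, so $\delta/\rho\to0$.

Still for $\alpha_0>0$, let $\xi_1(y)\le\xi_2(y)\le\cdots$ be the ordered distances from $y$ to the points $T^{-1}X_i/\rho$. Each is 1-Lipschitz in $y$. Section 2.6 shows that the following are $O_{\Pr}(1)$, uniformly for bounded $y$: the number of these distances below two, $\xi_1(y)$, and $1/\xi_2(y)$. By (7), $1/\xi_1(y_n)=O_{\Pr}(1)$ for deterministic $y_n$.

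For bounded $h$, (4) and (8) give $\log b_\eta(\rho s)-\log b(\rho)\to-\alpha_0\log s$ locally uniformly in $s>0$. The ratio of the norms $|\cdot|_\eta$ and $|\cdot|_{\eta_n}$ tends to one. With $y=\delta u/\rho$, we obtain

$$R_n(z)=\alpha_0\log_+\xi_1(y)+\alpha_0\sum_{k\ge2}\log_+\frac1{\xi_k(y)}+o_{\Pr}(1),\qquad O_n(z)=-\alpha_0\log\xi_1(y)+o_{\Pr}(1).$$

The first formula holds uniformly on compact sets, and its main term has Lipschitz constant $O_{\Pr}(1)$ in $u$. The second holds along bounded deterministic sequences. It shows that $O_n(0)-O_n(z)$ tends to zero when $\nu_0\ge\nu_c$, and to the last term of (27) in the Poisson phase.

Equations (34) and (35) now identify the finite-dimensional limit of $\mathcal Q_n$ in every case:

$$\mathcal Q(u,h)=\mathcal Q(u,0)+h^{\mathsf T}\Delta-h^{\mathsf T}J_1u-\tfrac12h^{\mathsf T}Jh,\qquad \Delta\sim N(0,J). \tag{36}$$

Here $\mathcal Q(\cdot,0)$ is $\mathbb L$ or the relevant Gaussian field of Section 3.3.

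In (18), both $Z_n$ and $R_n$ are stochastically equicontinuous on compact sets. If $z_n\to z$, then (34), (35) and the estimates for $O_n$ give $\mathcal Q_n(z_n)-\mathcal Q_n(z)\to0$ in probability. Hence the deterministic difference $\mu_n(z_n)-\mu_n(z)$ tends to zero. By compactness, $\mu_n$ is asymptotically equicontinuous as well. Thus $\mathcal Q_n$ converges in law to the continuous field $\mathcal Q$, in the uniform norm on each compact set.

## 3.7 Uniqueness and maximization

For fixed $1\le R<R'$ and large $n$, (5) gives $cR^a\le v(z)\le BL$ on $R\le|z|\le R'$. Pass to the limit in (26), and then let $R'\to\infty$. This gives

$$\Pr\Big\{\sup_{|z|\ge R}\mathcal Q(z)>-1\Big\}\le C/R .$$

Since $\mathcal Q(0)=0$, the maximum is attained almost surely. The same bound shows that $J$, and $\mathcal I$ in the regular case, are nonsingular: $\mathcal Q$ would vanish identically along a null direction.

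The quadratic parts of (36) therefore have unique maximizers. For fractional Brownian motion we use [15, Lemma 2.6]. It states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.

For $\mathbb L$, fix $R$ and a configuration $\Pi$. Add a point $y$ with $|y|>2R+\operatorname{dist}(0,\Pi)$. It is not the nearest point to any $u$ with $|u|\le R$. On that ball the new field is, up to a constant, $\mathbb L(u)-\alpha_0\log|y-u|$. Its maximum

$$\Psi(y)=\max_{|u|\le R}\{\mathbb L(u)-\alpha_0\log|y-u|\}$$

is locally Lipschitz in $y$, and hence differentiable almost everywhere. If $u$ is a maximizer at $y$, then $y'\mapsto\Psi(y')+\alpha_0\log|y'-u|$ has a minimum at $y$. At a point of differentiability, therefore,

$$\nabla\Psi(y)=-\alpha_0\frac{y-u}{|y-u|^2},$$

and this equation determines $u$. So for almost every such $y$, the field of $\Pi\cup\{y\}$ has a unique maximizer on the ball.

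Now apply the Mecke formula [16, Theorem 4.1],

$$\mathbb E\sum_{y\in\Pi}F(y,\Pi)=\int\mathbb EF(y,\Pi\cup\{y\})\,\lambda|y|^{-\alpha_0}dy .$$

Let $F(y,\Pi)$ indicate that $|y|>2R+\operatorname{dist}(0,\Pi\setminus\{y\})$ and that the field of $\Pi$ has several maximizers on the ball. The right side is zero. Almost surely $\Pi$ is unbounded and so contains a point satisfying the first condition. The maximizer on the ball is thus almost surely unique. Taking all integer $R$ gives global uniqueness.

The sequence $\widehat z$ is tight by Theorem 2.1. The argmax theorem [13, Theorem 3.2.2] gives convergence in law to the maximizer of (36). When $\nu_0\le\nu_c$, that maximizer is $(U,J^{-1}\Delta)$, with independent components. When $\nu_0>\nu_c$, (36) is the Gaussian shift log likelihood with information $\mathcal I$ in the variable $(\varrho T_0u,h)$. Theorem 2.1 supplies uniform integrability of every power, and hence convergence of moments.

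Finally let $\nu_0=\nu_c$. Since $\theta_n$ was arbitrary, the maximal squared risk divided by $\delta^2$ tends to $\operatorname{tr}(T_0^2)=\operatorname{tr}(S_0)/2$. With $\eta_n$ known, the location experiment is locally asymptotically normal with information $I_d$, by Section 3.3. The Hájek–Le Cam minimax theorem [13, Theorem 3.11.5] bounds the lower limit of its normalized minimax risk below by $\mathbb E|T_0N|^2$, which is the same number. This completes the proof of Theorem 3.1.

## 3.8 Explicit rates and constants

Differentiate (1) and substitute $r^2/(4s)$ as the integration variable. Locally uniformly for $\alpha>-2$,

$$-r^{\alpha+1}b'(r)\to\frac{2^{\alpha+1}\Gamma(1+\alpha/2)}{(4\pi)^{d/2}\Gamma(\nu)}\qquad(r\to0). \tag{37}$$

Together with (29), this gives the table in Section 1. For fixed $\nu<\min(1,d/2)$,

$$n\,\delta_n^{2\nu}\to\frac{\lambda\,4^\nu\pi^{d/2}\Gamma(\nu)}{\Gamma(d/2-\nu)} .$$

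For $d=1$ and $1/2<\nu<3/4$, we have $q(r)\asymp r^{4\nu-1}$. At the fixed critical shape, integration in (2) gives

$$\delta_n^{-2}\sim\begin{cases}\dfrac{n\log n}{2\pi b(0)},&d=1,\\[2mm] \tfrac12\,n\log\log n,&d=2,\\[1mm] \dfrac{d-2}{2d}\,n\log n,&d\ge3.\end{cases}$$

The last two constants agree with the information computed in [1].

At the logarithmic pole on the line, let $(1-2\nu_n)\log n\to\vartheta\in\mathbb R$ and $S_0=2\sigma^2$. Here $\kappa_0=1$, so $\log(1/\delta)\sim L$. By (37),

$$-\delta b'(\delta)\to\frac{e^\vartheta}\pi,\qquad b(\delta)\sim\frac{(e^\vartheta-1)L}{\pi\vartheta},$$

with quotients interpreted by continuity at $\vartheta=0$. The relation $nq(\delta)\to1/2$ becomes

$$\delta\sim\frac{\pi(e^\vartheta-1)}{4\vartheta e^{2\vartheta}}\,\frac Ln .$$

Also $\tau=\pi/2$, because $\int\log^2|y/(y-1)|\,dy=\pi^2$. Brownian scaling gives

$$\frac n{\log n}(\widehat\theta_n-\theta_n)\Longrightarrow\operatorname*{argmax}_{u}\Big\{\sqrt{I_\vartheta}\,\mathcal B(u)-\frac{I_\vartheta}2|u|\Big\},\qquad I_\vartheta=\frac\pi\sigma\,\frac{\vartheta e^{2\vartheta}}{e^\vartheta-1}.$$

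At $\vartheta=0$ this is the limit in [1, Theorem 2.1]. By the Brownian moment calculation in [1, Section 2.5], the normalized absolute and squared risks tend to $3/I_\vartheta$ and $26/I_\vartheta^2$. These constants now hold with nonzero skew and with shape, skew and scale all estimated.

Lastly, the Poisson limit on the line is not a variance-gamma law, although [3] uses that family to approximate it. The field $\mathbb L$ is convex on each nearest-point interval, so $U$ is the midpoint of two adjacent points of $\Pi$. If $\Pi$ misses $[-x,4x]$ and meets $[-2x,-x)$, every such midpoint has modulus at least $x$. Hence $\Pr(|U|\ge x)\ge c\exp(-Cx^{2\nu_0})$ for $x\ge1$. Since $2\nu_0<1$, $|U|$ has no finite exponential moment.

## Statements and Declarations

**AI assistance.** This paper was written by Claude, an AI system made by Anthropic. It has not been independently refereed.
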